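\documentclass[12pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\cov}{\mathop{\rm Cov}}
\newcommand{\var}{\mathop{\rm Var}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\sint}{\int^{*}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Mean-field equations for a given matrix of weights]{Mean-field equations of
Hopfield-like networks with arbitrary weights of bounded operator norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
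We study networks of $N$ noisy rate neurons whose matrix of synaptic weights is fixed, and is only assumed to have bounded operator norm. The coefficients of the neurons are smooth with bounded derivatives, and the time interval is bounded. We prove that, to any prescribed accuracy, such a network can be replaced by one in which each neuron interacts, with memory, with at most $d$ neurons and receives a Gaussian input independent of the noise. The integer $d$ depends neither on $N$ nor on the weights. Outside a small exceptional set of neurons, every group of bounded size has nearly the same joint law in the two networks. The memory and the Gaussian input approximately solve explicit self-consistent equations. When the memory is diagonal we give a non-asymptotic error bound. For the exact diagonal solution this bound is equivalent to a measure of the influences between distinct neurons. As an application, for a deterministic matrix of bounded norm whose columns are multiplied by random signs, the classical mean-field equation holds for all bounded smooth activity functions if and only if it holds for the constant one.
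\end{abstract}
\maketitle
\noindent\textit{MSC2020 AMS classification: 60K35, 60H07, 92B20}
\tableofcontents

\section{Introduction}
We ask which mean-field equations describe a network of Hopfield-like neurons when its weights are given, rather than drawn from a distribution.

For independent weights of variance $\sigma^2/N$, Sompolinsky, Crisanti and Sommers \cite{SCS} predicted that the input of a neuron becomes a Gaussian process, whose covariance is proportional to the correlation of the activities. Ben Arous and Guionnet \cite{BAG,Gui} proved a result of this kind for noisy soft spins with Gaussian weights. Dembo, Lubetzky and Zeitouni \cite{DLZ} extended it to independent weights with exponential tails.

Building on these works, Faugeras and Tanr\'e \cite{FT} described the limit for rate neurons with non-centred weights and gave a constructive proof of its uniqueness. Since then Arnese and Hu \cite{AH} have obtained quenched rates of convergence for soft spins with i.i.d.\ weights, and Touboul \cite{Tou} has proved universality for nonlinear activities and independent sub-Gaussian weights. Stationary correlated Gaussian weights are treated in \cite{FMT}. Each of these proofs relies on the distribution of the weights.

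For a fixed matrix, two regimes are well understood. In the first, the weights are small and their absolute values have bounded sums, and the input of a neuron is close to its mean \cite{JPS,LYZ}. In the second, the graph is sparse and a neuron only feels its neighbourhood \cite{LRW}. Dense weights of size $N^{-1/2}$ belong to neither. A third line of work, recalled in Section~\ref{sec:structured}, compares certain delocalised matrices with rotation invariant ensembles.

Matrices with bounded absolute row and column sums, graphs of bounded degree and the Gaussian matrices of \cite{SCS} have one property in common: their operator norm is bounded. In this article we show that this property alone leads to a mean-field theory, for smooth neurons on a bounded time interval. To any accuracy, and for most neurons, the effect of the network is the sum of a deterministic input, a Gaussian input and an interaction of bounded degree. The averaging is done by the noise of the neurons, so the weights need not be random.

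Section~\ref{sec:models} introduces the network, the reference networks with which it is compared, and the mean-field equations. Section~\ref{sec:results} recalls the closest results and summarises ours. The main theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:single} treats the case in which each neuron obeys an equation of its own. Section~\ref{sec:f1} returns to the equation of \cite{FT}.

\section{The models}\label{sec:models}
We write $|\cdot|$ for Euclidean and Hilbert norms and $\|\cdot\|$ for the operator norm. For an $N\times N$ matrix $S$ we set $\|S\|_F^2=N^{-1}\sum_{ij}S_{ij}^2$. Let $p\in[2,\infty)$. For a random vector $v$ and a random matrix $S$ we define
\[
\|v\|_p=\Big(\E\sum_j|v_j|^p\Big)^{1/p},\qquad
[S]_p^2=\frac1{2N}\sum_i\big(\|S_{i\cdot}\|_p^2+\|S_{\cdot i}\|_p^2\big).
\]
For deterministic $S$ we have $[S]_p\le\|S\|_F$ and $[S]_4^4\le N^{-1}\sum_{ij}S_{ij}^4$. Entries of order $N^{-1/2}$ give $[S]_p=O(N^{1/p-1/2})$. Informally, $S$ is \emph{flat} when $[S]_p$ is small.

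\subsection{Network of neurons}
The noise of neuron $i$ is $\xi^i=(\zeta^i,B^i)$, where $\zeta^i$ is a standard Gaussian vector of $\R^2$ and $B^i$ is a Brownian motion. All of these are independent. Given a deterministic matrix $J$, the network is, for $t\in[0,T]$,
\begin{equation}\label{eq:network}
dX^i_t=\Big(g_i(t,X^i_t)+\sum_{j=1}^NJ_{ij}f_j(X^j_t,\zeta^j)\Big)dt+\lambda\,dB^i_t,
\qquad X^i_0=x^i_0(\zeta^i).
\end{equation}
We write $f(X_t)$ and $g(X_t)$ for the vectors of activities and drifts. Our assumption, for some $L\ge1$, is the following.
\begin{description}
\item[(H)] We have $\|J\|\le L$. The partial derivatives of orders $1$, $2$, $3$ of $f_i$, of $x^i_0$ and of $g_i(t,\cdot)$ are continuous and bounded by $L$, and $g_i$ is continuous. Moreover $|\lambda|$, $|f_i(0,0)|$, $|g_i(t,0)|\le L$ and $\E|X_0|^2\le L^2N$.
\end{description}
This covers the H-model of \cite{FT} with a smooth sigmoid and initial conditions as above. It does not cover their S-model, whose drift is singular. The neurons may all be different, and their parameters may depend on $J$.

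\subsection{Reference networks}
A \emph{causal operator} acts on functions $v:[0,T]\to\R^N$ by
\[
(Sv)(t)=S_0v(t)+\int_0^tS(t,s)v(s)\,ds=:\sint S(t,s)v(s)\,ds,
\]
where $S(t,s)$, $s<t$, is a bounded measurable matrix function. We put $S(t,t):=S_0$. The star means that the integral has an additional unit mass where the two arguments of the operator coincide.

If $S_0=0$ we call $S$ a \emph{kernel}. Then $\Id-S$ is inverted by its Neumann series, with bounds that depend only on $T$ and $\sup\|S(t,s)\|$. For a covariance function $K$ we set
\[
(SKS^*)(t,t')=\sint\!\!\sint S(t,s)K(s,s')S(t',s')^\top ds\,ds'.
\]
A matrix or a kernel has \emph{degree} at most $d$ if it vanishes outside a fixed set of pairs $(i,j)$ with at most $d$ elements in each row and in each column.

We call \emph{data} a triple $(\Gamma,h,K)$ made of a kernel, an $\R^N$-valued function and an $N\times N$ covariance function, each continuous or piecewise constant. For $\gamma\in L^2([0,T];\R^N)$, let $x(\gamma,\xi)$ solve
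\begin{equation}\label{eq:reference}
dx_t=\big(g(x_t)+(\Gamma f(x))(t)+\gamma(t)\big)dt+\lambda\,dB_t,\qquad x_0=X_0 .
\end{equation}
The \emph{reference network} is $x=x(G^0,\xi)$, where $G^0$ is a Gaussian process with mean $h$ and covariance $K$, independent of $\xi$.

Let $\II$ denote integration from $0$ to $t$, and let $f'$, $g'$ be the diagonal matrices of derivatives along the solution. The derivative of $f(x(\gamma,\xi))$ with respect to $\gamma$ is the kernel
\begin{equation}\label{eq:Psi}
\Psi=f'\big(\Id-\II(g'+\Gamma f')\big)^{-1}\II .
\end{equation}
The mean activity, the mean response, the residual and its covariance are
\begin{gather*}
m=\E f(x(G^0,\xi)),\qquad \chi=\E\Psi(G^0,\xi),\\
\eta(\gamma,\xi)=f(x(\gamma,\xi))-m-\chi(\gamma-h),\qquad \Delta=\cov\eta(G^0,\xi).
\end{gather*}
Thus $\eta$ and its derivative $D:=\Psi-\chi$ are both centred at $\gamma=G^0$. Gaussian integration by parts gives $\Delta=\cov f(x)-\chi K\chi^*$.

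Suppose that $\int_0^t\|\Gamma(t,s)\|ds\le R$ for all $t$. By Gronwall's lemma, $\Psi(t,s)$ and the derivative of $\eta(t)$ in the Cameron--Martin directions of $\xi$ have operator norms at most $C=C(T,L,R)$. The Gaussian Poincar\'e inequality then gives
\begin{equation}\label{eq:Deltabound}
\|\Delta(t,t)\|\le C\Big(1+\int_0^t\|K(s,s)\|\,ds\Big).
\end{equation}

\subsection{Statement of the problem}
A \emph{test function} of a multidimensional path is a function $\psi(x^{i_1}_{t_1},\dots,x^{i_n}_{t_n})$, where $n$ is arbitrary and $\psi\in C^2$ satisfies $\sum_a|\partial_a\psi|\le1$ and $\sum_{a,b}|\partial_a\partial_b\psi|\le1$. The distance $\dd$ between two processes, or between their laws, is the supremum of the difference of their expectations over test functions. For two networks we put
\[
\DD(X,x)=\min\Big\{\Big(\frac1N\sum_ie_i^2\Big)^{1/2}:\
\dd\big((X^i)_{i\in I},(x^i)_{i\in I}\big)\le\sum_{i\in I}e_i\ \text{ for all } I\Big\}.
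\]
If $\DD(X,x)\le\varepsilon$, one can discard at most $\varepsilon N$ neurons so that \emph{any} $k$ of the others have the same joint law in both networks up to $k\sqrt\varepsilon$. The quantity $\DD$ satisfies the triangle inequality, and for any coupling
\begin{equation}\label{eq:coupling}
\DD(X,x)^2\le\frac1N\sum_i\E\sup_{t\le T}|X^i_t-x^i_t|^2 .
\end{equation}

We look for data, with $\Gamma$ of bounded degree, such that $\DD(X,x)$ is small. For any data, let $A=J-\Gamma$ and $G=Af(X)$. Then $X=x(G,\xi)$. Substituting $f(X)=m+\chi(G-h)+\eta(G,\xi)$, we obtain the exact identity
\begin{equation}\label{eq:G}
G=h+b+M\eta(G,\xi),
\end{equation}
where
\begin{equation}\label{eq:M}
M=(\Id-A\chi)^{-1}A,\qquad b=(\Id-A\chi)^{-1}(Am-h).
\end{equation}
This suggests the \emph{mean-field equations}
\begin{equation}\label{eq:MF}
h=Am,\qquad K=M\Delta M^*,\qquad M=A+A\chi M\ \text{ is flat}.
\end{equation}
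The last requirement is the one that selects $\Gamma$.

\section{Results}\label{sec:results}
\subsection{The equation of Faugeras and Tanr\'e \cite{FT}}
Take identical neurons and independent weights with mean $\bar J/N$ and variance $\sigma^2/N$. The limit law $Q$ studied in \cite{FT} is that of the solution of
\begin{equation}\label{eq:Q}
\begin{cases}
dx_t=(g(x_t)+G_t)\,dt+\lambda\,dB_t,\\
\E G_t=\bar J\,\E f(x_t),\qquad \cov(G_t,G_s)=\sigma^2\,\E[f(x_t)f(x_s)],
\end{cases}
\end{equation}
where $G$ is Gaussian and independent of $(x_0,B)$. In \cite{FT} this law is written through its density with respect to the uncoupled neuron, and then through a Volterra equation. The case $f=1$ is solved there as an illustration.

\subsection{Results on structured matrices}\label{sec:structured}
For iterations in discrete time, Dudeja, Lu and Sen \cite{DLS} and Wang, Zhong and Fan \cite{WZF} proved universality for delocalised matrices conjugated by random signs or by random signed permutations. Gorini, Jones, Kunisky and Pesenti \cite{GJKP} treated polynomial iterations on some deterministic symmetric matrices, including variants of Hadamard matrices. For these classes the entries are at most $N^{-1/2+o(1)}$, and the conclusion is that the empirical measure has the same limit as for a rotation invariant ensemble.

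The form of \eqref{eq:MF} comes from physics. With $\Gamma$ diagonal, it is a dynamical version of the adaptive TAP equations of Opper and Winther \cite{OW}; see \cite{RH,BSO} for related dynamical approximations. Subtracting the mean response from the nonlinearity is the idea behind orthogonal and memory-free message passing \cite{MP,CO}. It is also the basis of the linear equivalence derived for random networks in \cite{SH,Cla}.

Our proofs use the Malliavin--Stein method \cite{NP}, in the manner of the second order Poincar\'e inequalities of \cite{Cha,NPR}. They also use an energy argument of the kind found in regularity lemmas \cite{LS}.

\subsection{Statement of the results}
We prove three results, all for smooth neurons, weights of bounded operator norm and fixed $T$.

The main one, Theorem~\ref{thm:main}, says that every network satisfying (H) is $\DD$-close to a reference network of bounded degree. The data of this network approximately solve \eqref{eq:MF}, with $J$ slightly delayed.

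The second, Theorem~\ref{thm:single}, concerns diagonal $\Gamma$. It bounds $\DD(X,x)$ linearly by the defect in \eqref{eq:MF}, for every $N$. When $J$ has zero diagonal, it shows that the diagonal equations have a unique solution. The defect of this solution is small exactly when the influences between distinct neurons form a flat matrix.

The third, Theorem~\ref{thm:universal}, concerns \eqref{eq:Q}. It gives a necessary and sufficient condition for matrices with random column signs. For odd neurons it gives a sufficient condition with no randomness in the weights.

\section{Arbitrary weights}\label{sec:main}
Let $\tau$ be a time step with $T/\tau$ an integer, and let $I_n=[n\tau,(n+1)\tau)$, the last interval being closed. We denote by $J^\tau$ the kernel equal to $J/\tau$ on each $I_n\times I_{n-1}$ and to zero elsewhere. It applies $J$ to the average over the preceding interval.

\begin{theorem}\label{thm:main}
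Let $T$ and $L$ be given. There is $R=R(T,L)$ with the following property. For every $\varepsilon>0$ there are an integer $d$ and a step $\tau\le\varepsilon$, depending only on $(\varepsilon,T,L)$, such that every network satisfying {\rm(H)}, of any size, admits data $(\Gamma,h,K)$ for which:
\begin{enumerate}
\item[(i)] $\Gamma$ has degree at most $d$, $\int_0^t\|\Gamma(t,s)\|ds\le R$, and $\|K(t,s)\|\le R$;
\item[(ii)] $\DD(X,x)\le\varepsilon$;
\item[(iii)] with $A=J^\tau-\Gamma$, we have $h=Am$ and $K=M\Delta M^*$, for a kernel $M$ such that
\[
\sup_{s<t}\,[M(t,s)]_4\le\varepsilon,\qquad
\sup_t\int_0^t\|(M-A-A\chi M)(t,s)\|_F\,ds\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The kernel $\Gamma$ is not obtained by keeping the large entries of $J$, because $J\chi J$ may have large entries when $J$ has none. For example, let $H$ be a normalised Hadamard matrix and $P$ a permutation matrix. Then $J=\left(\begin{smallmatrix}0&H\\PH^\top&0\end{smallmatrix}\right)$ is flat, while $J^2$ has the block $P$. Such entries act as a self-memory when they lie on the diagonal, and as effective synapses otherwise.
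\end{remark}

\begin{remark}
The theorem describes the fluctuations produced by $\xi$. Without any noise, $h$ can absorb the whole input and (ii) is trivial. The proof gives no explicit value of $d$.
\end{remark}

The proof needs two tools: a Gaussian approximation for equations of the form \eqref{eq:G}, and a decomposition of matrices.

\subsection{A Gaussian approximation}\label{sec:gauss}
Let $\sim$ be a symmetric and reflexive relation on $\{1,\dots,N\}$ for which each $i$ has at most $d$ neighbours. Let $\hh_0=\R^2\oplus L^2([0,T])$ be the Cameron--Martin space of $\xi^i$. For a direction $v=(v^\gamma,v^\xi)\in L^2([0,T];\R^N)\oplus\hh_0^N$ we set
\[
|v|_{i,t}^2=\sum_{l\sim i}\Big(\int_0^tv_l^\gamma(s)^2ds+|v_l^\xi|^2\Big).
\]
For a function $\varphi(\gamma,\xi)$, primes denote derivatives in such directions, and $\partial_{l,s}\varphi$ is the derivative with respect to $\gamma_l(s)$. We say that $\varphi$ is \emph{$(i,t)$-local} if it depends only on $\xi^l$ and $\gamma_l|_{[0,t]}$ for $l\sim i$, and if its first two derivatives are represented by densities bounded by $R$. In that case
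\begin{equation}\label{eq:local}
|\partial_{l,s}\varphi|\le C,\quad
|\varphi'[v]|+|(\partial_{l,s}\varphi)'[v]|\le C|v|_{i,t},\quad
|\varphi''[v,w]|\le C|v|_{i,t}|w|_{i,t}.
\end{equation}
In Sections~\ref{sec:gauss} and~\ref{sec:proofgauss}, $C$ depends only on $T$, $R$, $d$ and $p$.

\begin{proposition}\label{prop:gauss}
Consider data for which $x^i_t$, $\eta_i(t)$ and $D_{ij}(t,s)$ are $(i,t)$-local for all $i,j,s,t$, and $\|K(t,s)\|\le R$. Let $M$ be any deterministic causal operator with $\|M(t,s)\|\le R$, let $b$ be any deterministic bounded function, and let $G$ solve \eqref{eq:G}. Put
\[
\delta(t)=\sup_{r\le s\le t}[M(s,r)]_p+\sup_{r,s\le t}[(K-M\Delta M^*)(s,r)]_p+\sup_{s\le t}N^{-1/2}|b(s)| .
\]
Then, with $\eta=\eta(G,\xi)$, for all $t,s\le T$,
\[
\DD\big(x(G,\xi),x(G^0,\xi)\big)+N^{-1/2}|\E\eta(t)|+\|\cov(\eta(t),\eta(s))-\Delta(t,s)\|_F\le C\delta(T).
\]
\end{proposition}

We use the proposition in two cases. In the first, $\Gamma$ is diagonal. In the second, $\Gamma$ has bounded degree and vanishes on $I_n\times I_{n'}$ unless $n'<n$, so that $x^i$ depends only on the neurons within graph distance $T/\tau$. In both cases $x^i$ is determined by a system of bounded size. Its derivatives of order at most three solve linear integral equations with bounded coefficients. Locality therefore follows from (H) and Gronwall's lemma, with a constant independent of $N$.

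\subsection{Proof of Proposition~\ref{prop:gauss}}\label{sec:proofgauss}
\subsubsection*{Gaussian calculus}
We realise $\xi$ and $G^0$ from one isonormal process $\omega$ on a Hilbert space $\hh=\hh_0^N\oplus\hh'$. We write $\nabla$ for the Malliavin derivative and $\partial_kU=\langle\nabla U,k\rangle$.

Let $\widehat\E$ denote the following operation: evaluate a quantity at $\theta\omega+\sqrt{1-\theta^2}\,\omega'$, then average over $\theta$ uniform in $[0,1]$ and over an independent copy $\omega'$. It contracts all $L^p$ norms. Put $\widehat\nabla U=\widehat\E\nabla U$. We use three standard facts \cite{NP,Pis}:
\begin{equation}\label{eq:facts}
\begin{gathered}
\cov(U,V)=\E\langle\widehat\nabla U,\nabla V\rangle,\qquad
\partial_k\widehat\nabla U=\widehat\E\big[\theta\,\nabla^2U[k]\big],\\
\E|U-\E U|^p\le C_p\,\E|\nabla U|^p .
\end{gathered}
\end{equation}
The direction $k$ is held fixed under $\widehat\E$. The last inequality is Poincar\'e's.

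For $u\in[0,1]$ let
\[
G^u=h+\sqrt u\,(G-h)+\sqrt{1-u}\,(G^0-h).
\]
A superscript $u$ on a function means that it is evaluated at $(G^u,\xi)$, and no superscript means $u=1$. Recall that $\E\eta^0=0$ and $\E D^0=0$.

The matrices $D(t,s)$ have bounded entries and degree at most $d$. Hence the random causal operator
\[
W=(\Id-MD)^{-1}M=M+MDW
\]
satisfies $\|W(t,s)\|\le C$ and $W_0=M_0$. For $k\in\hh$, with component $k^\xi$ in $\hh_0^N$, put $F_k=(\partial_kG,k^\xi)$ and $n_j(k,t)=|F_k|_{j,t}$. Differentiating \eqref{eq:G} gives
\begin{equation}\label{eq:der}
\partial_kG=W\big(\eta'[(0,k^\xi)]\big),\quad
\partial_k\partial_{k'}G=W\big(\eta''[F_k,F_{k'}]\big),\quad
\partial_kW=W(\partial_kD)W .
\end{equation}
The first identity and the bound on $K$ imply, for every realisation,
\begin{equation}\label{eq:grad}
\begin{gathered}
|\partial_kG^u(t)|\le C|k|,\qquad \sum_jn_j(k,T)^2\le C|k|^2,\\
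|(\nabla G_i(t))_l|\le C\sint\sum_{j\sim l}|W_{ij}(t,s)|\,ds .
\end{gathered}
\end{equation}
Here $(\cdot)_l$ is the component in the $l$th copy of $\hh_0$. By \eqref{eq:local} and the Cauchy--Schwarz inequality, for arbitrary coefficients $\alpha$,
\begin{equation}\label{eq:bessel}
\Big|\sum_j\alpha_j\nabla\eta^u_j(t)\Big|^2\le C\sum_j\alpha_j^2,\qquad
\Big|\sum_{l\sim l'}\alpha_{ll'}\nabla D^u_{ll'}(t,s)\Big|^2\le C\sum_{l\sim l'}\alpha_{ll'}^2 .
\end{equation}
In particular the covariance matrix of $\eta^u(t)$ has norm at most $C$. In the same way,
\begin{equation}\label{eq:hess0}
\Big|\sum_j\alpha_j\,\eta_j(s)''[F_k,F_{k'}]\Big|\le C|k'|\Big(\sum_j\alpha_j^2\,n_j(k,s)^2\Big)^{1/2},
\end{equation}
and therefore
\begin{equation}\label{eq:hess}
|\nabla^2G_i(t)[k]|\le C\sint\Big(\sum_jW_{ij}(t,s)^2\,n_j(k,t)^2\Big)^{1/2}ds .
\end{equation}
Finally, if a nonnegative matrix $P$ has row and column sums at most $C$, Jensen's inequality gives
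\begin{equation}\label{eq:schur}
\sum_j\Big(\sum_lP_{jl}\,\alpha_l^2\Big)^{p/2}\le C^{p/2}\sum_l|\alpha_l|^p .
\end{equation}

\subsubsection*{The error terms}
We measure the distance between $G$ and $G^0$ by
\begin{gather*}
\mu_i(s)=\E G_i(s)-h_i(s),\qquad Y_i(s)=\widehat\nabla G_i(s)\in\hh_0^N,\\
Z_{ij}(s,r)=\langle Y_i(s),\nabla G_j(r)\rangle-K_{ij}(s,r).
\end{gather*}
By \eqref{eq:facts}, $\E Z=\cov G-K$. We view $Y_i(s)$ as a vector with $N$ entries in $\hh_0$, and set
\[
z_{ij}(s,t)=\big|\big(Z_{i\cdot}(s,\cdot),Y_i(s)\big)\big|_{j,t},\qquad
q_{ij}(s)=\sum_{l\sim j}\int_0^TK_{il}(s,r)^2dr .
\]
The deterministic matrix $q(s)$ has bounded row and column sums. We also have $\sum_jz_{ij}^2\le C$ and
\begin{gather}
n_j(Y_i(s),t)^2\le2q_{ij}(s)+2z_{ij}(s,t)^2,\label{eq:nqz}\\
\|z_{i\cdot}(s,t)\|_p^2\le C\|Y_i(s)\|_p^2+C\int_0^t\|Z_{i\cdot}(s,r)\|_p^2\,dr ,\label{eq:z}
\end{gather}
the second by Minkowski's inequality in $L^{p/2}$. Define
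\begin{gather*}
e_i(t)^2=\int_0^t\Big(\mu_i(s)^2+\|Y_i(s)\|_p^2+\int_0^t\|Z_{i\cdot}(s,r)\|_p^2\,dr\Big)ds,\\
\bar e_i=\sum_{l\sim i}e_l,\qquad e(t)^2=\frac1N\sum_ie_i(t)^2,\\
\varrho(t,\ell)=\sup\big\{[W(s,r)]_p:\ s\le t,\ 0\le s-r\le\ell\big\},\qquad\varrho(t)=\varrho(t,t),\\
c(t)=\sup_{r,s\le t}\|\cov(\eta(s),\eta(r))-\Delta(s,r)\|_F .
\end{gather*}
These quantities are finite and nondecreasing. The next four lemmas give linear inequalities between them.

\begin{lemma}\label{lem:interp}
If $\varphi$ is $(i,t)$-local, then $|\E\varphi^u-\E\varphi^0|\le C\bar e_i(t)$ for all $u$. Moreover $\DD(x(G,\xi),x(G^0,\xi))\le Ce(T)$.
\end{lemma}
\begin{proof}
Let $\Phi$ be a twice differentiable function of $(\gamma,\xi)$. We differentiate $\E\Phi^u$ in $u$, and apply the covariance identity in \eqref{eq:facts} to the factors $G_l(s)-\E G_l(s)$ and $G^0_l(s)-h_l(s)$. With the random direction $\mathcal Z_l(s)=(\sqrt u\,Z_{l\cdot}(s,\cdot),Y_l(s))$, the result is
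\begin{equation}\label{eq:interp}
\frac d{du}\E\Phi^u=\frac1{2\sqrt u}\sum_l\int_0^T\E\Big[\mu_l(s)\,\partial_{l,s}\Phi+(\partial_{l,s}\Phi)'[\mathcal Z_l(s)]\Big]ds ,
\end{equation}
where the derivatives of $\Phi$ are evaluated at $(G^u,\xi)$.

For $\Phi=\varphi$, only $l\sim i$ and $s\le t$ contribute. The bracket is then at most $C(|\mu_l(s)|+z_{li}(s,t))$. We conclude by \eqref{eq:z}, since $u^{-1/2}$ is integrable.

Now let $\Phi$ be a test function of $(x^i)_{i\in I}$. Only the neighbours $l$ of $I$ contribute. By the chain rule the bracket is at most $C(|\mu_l(s)|+\max_jz_{lj}(s,T))$, with $C$ independent of $I$. Hence $|\E\Phi^1-\E\Phi^0|\le C\sum_{i\in I}\bar e_i(T)$.
\end{proof}

\begin{lemma}\label{lem:response}
For $s<t$ we have
\begin{equation}\label{eq:WM}
[W(t,s)-M(t,s)]_p\le C\Big([M_0]_p+e(t)+\int_0^{t-s}\varrho(t,\ell)\,d\ell\Big).
\end{equation}
Consequently $\varrho(t)\le C(\delta(t)+e(t))$. Moreover, for each $u$, the numbers
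\[
v_j(t,s)^2=\sup_{|\alpha|=1}\E\Big(\sum_i\alpha_i(D^uW)_{ij}(t,s)\Big)^2,
\]
where $\alpha$ is deterministic, satisfy $N^{-1}\sum_jv_j(t,s)^2\le C(e(t)+\varrho(t))^2$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the expression in parentheses in \eqref{eq:WM}.

\noindent\textbf{The mean.} We first show that
\begin{equation}\label{eq:EDW}
\|\E(D^uW)(t,s)\|_F\le C\Omega .
\end{equation}
In $(D^uW)(t,s)=\sint D^u(t,r)W(r,s)\,dr$, we split the expectation of the integrand into $\E D^u\,\E W$ and a covariance. Since $\E D^0=0$, Lemma~\ref{lem:interp} gives $\|\E D^u(t,r)\|_F\le Ce(t)$.

The covariance vanishes for $r=s$. For $r>s$, by \eqref{eq:facts} and \eqref{eq:der}, its $(i,j)$ entry is
\[
\E\sint\!\!\sint\sum_{i'\sim i}\ \sum_{l\sim l'}W_{i'l}(r,r')\,\Theta_{ii',ll'}\,W_{l'j}(r'',s)\,dr'dr'' .
\]
Here $s\le r''\le r'\le r$ and $\Theta_{ii',ll'}=\langle\widehat\nabla D^u_{ii'}(t,r),\nabla D_{ll'}(r',r'')\rangle$. By \eqref{eq:bessel} and duality, $\sum_{l\sim l'}\Theta_{ii',ll'}^2\le C$. As $\|W(r'',s)\|\le C$, the $i$th row of the covariance has Euclidean norm at most
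\[
C\sum_{i'\sim i}\sint\E\max_l|W_{i'l}(r,r')|\,dr' .
\]
Taking the quadratic mean over $i$ proves \eqref{eq:EDW}. The point mass at $r'=r$ accounts for the term $[M_0]_p$. Since $\E W-M=M\,\E(DW)$, we also get $\|(\E W-M)(t,s)\|_F\le C\Omega$.

\noindent\textbf{The fluctuations.} By \eqref{eq:der} and \eqref{eq:bessel},
\[
|\nabla W_{ij}(t,s)|\le C\sint\!\!\sint\Big(\sum_{l\sim l'}W_{il}(t,r)^2\,W_{l'j}(r',s)^2\Big)^{1/2}dr\,dr',
\]
where $s\le r'\le r\le t$. Poincar\'e's inequality, together with \eqref{eq:schur} for $P_{jl}=\sum_{l'\sim l}W_{l'j}(r',s)^2$, gives
\[
\|(W-\E W)_{i\cdot}(t,s)\|_p\le C\|(M_0)_{i\cdot}\|_p+C\int_s^t\|W_{i\cdot}(t,r)\|_p\,dr .
\]
The columns are treated symmetrically. Thus $[(W-\E W)(t,s)]_p\le C\Omega$, and \eqref{eq:WM} follows. Gronwall's lemma in the variable $\ell$ then bounds $\varrho(t)$.

\noindent\textbf{The numbers $v_j$.} Let $V_j=\sum_i\alpha_i(D^uW)_{ij}(t,s)$. Then $|\E V_j|$ is at most the norm of the $j$th column of $\E(D^uW)(t,s)$, which is controlled by \eqref{eq:EDW}. Next,
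\[
\partial_k(D^uW)=(\partial_kD^u)W+D^uW(\partial_kD)W ,
\]
and the row vectors $\alpha^\top$ and $\alpha^\top D^uW$ have bounded norms. So \eqref{eq:bessel} gives $|\nabla V_j|\le C\sint\max_l|W_{lj}(r,s)|\,dr$. Neither bound depends on $\alpha$, and Poincar\'e's inequality ends the proof.
\end{proof}

The next lemma is the main step. It controls the covariances of the residuals in Frobenius norm, a norm in which entries of size $N^{-1/2}$ are not negligible.

\begin{lemma}\label{lem:cov}
We have $c(t)\le C(e(t)+\varrho(t))$.
\end{lemma}
\begin{proof}
Fix $t_1,t_2\le t$. We apply \eqref{eq:interp} to $\Phi=(\eta_i(t_1)-c_1)(\eta_j(t_2)-c_2)$, where $c_1,c_2$ are the means at the current value of $u$. This gives
\[
\frac d{du}\cov(\eta_i^u(t_1),\eta_j^u(t_2))=\frac1{2\sqrt u}\big(\Lambda_{ij}(t_1,t_2)+\Lambda_{ji}(t_2,t_1)\big),
\]
where, writing $D^u_{il}$ for $D^u_{il}(t_1,s)$,
\begin{multline*}
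\Lambda_{ij}(t_1,t_2)=\sum_{l\sim i}\int_0^{t_1}\Big\{\cov\big(\mu_l(s)D^u_{il}+(D^u_{il})'[\mathcal Z_l(s)],\ \eta^u_j(t_2)\big)\\
+\E\big[D^u_{il}\ \eta^u_j(t_2)'[\mathcal Z_l(s)]\big]\Big\}ds .
\end{multline*}
It suffices to bound $\|\Lambda\|_F$, and we do so row by row.

For any variable $V$ we have $\sum_j\cov(V,\eta^u_j(t_2))^2\le C\var V$, because the covariance matrix of $\eta^u(t_2)$ is bounded. Hence the first term contributes at most $C\bar e_i(t)$ to the norm of row $i$.

For the second term, take a deterministic unit vector $\alpha$ and set
\[
U=\sum_j\alpha_j\,\eta^u_j(t_2)'[\mathcal Z_l(s)] .
\]
Both $U$ and $D^u_{il}$ are bounded, and $|\E D^u_{il}|\le C\bar e_i(t)$ by Lemma~\ref{lem:interp}. By Poincar\'e's inequality,
\begin{equation}\label{eq:DU}
|\E[D^u_{il}U]|\le C\bar e_i(t)+C\big(\E|\nabla U|^2\big)^{1/2}.
\end{equation}
For $|k|=1$, the derivative $\partial_kU$ has three parts.

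When it falls on $\eta_j^u(t_2)'$, the result is at most $C\max_jz_{lj}(s,t)$, by \eqref{eq:local} and \eqref{eq:grad}.

When it falls on $Y_l(s)$, in either component of $\mathcal Z_l(s)$, the result is at most $C|\partial_kY_l(s)|$. By \eqref{eq:facts} and \eqref{eq:hess}, this is at most $C\,\widehat\E\sint\max_j|W_{lj}(s,r)|\,dr$.

When it falls on the factor $\nabla G$ in $Z_{l\cdot}$, the second identity in \eqref{eq:der} gives
\[
\sqrt u\int_0^{t_2}\sum_jV_j(r)\,\eta_j(r)''[F_{Y_l(s)},F_k]\,dr,\qquad
V_j(r)=\sum_{i'}\alpha_{i'}(D^uW)_{i'j}(t_2,r).
\]
Since $\sum_jV_j(r)^2\le C$, the bounds \eqref{eq:hess0} and \eqref{eq:nqz} show that this is at most
\[
C\max_jz_{lj}(s,t)+C\int_0^{t_2}\Big(\sum_jq_{lj}(s)V_j(r)^2\Big)^{1/2}dr .
\]

Altogether, and because $q$ is deterministic,
\[
\E|\nabla U|^2\le C\|z_{l\cdot}(s,t)\|_p^2+C\sint\|W_{l\cdot}(s,r)\|_p^2\,dr+C\int_0^{t_2}\sum_jq_{lj}(s)\,v_j(t_2,r)^2dr .
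\]
The right side does not depend on $\alpha$, so \eqref{eq:DU} bounds the contribution to the norm of row $i$. We integrate in $s$ and average over $l$. By \eqref{eq:z}, Lemma~\ref{lem:response} and the bound on the column sums of $q$, the result is at most $C(e(t)+\varrho(t))^2$.
\end{proof}

\begin{lemma}\label{lem:stein}
For $s,r\le t$,
\[
\frac1N\sum_i\big(\mu_i(s)^2+\|Y_i(s)\|_p^2+\|Z_{i\cdot}(s,r)\|_p^2\big)\le C(\delta+e+\varrho+c)(t)^2 .
\]
\end{lemma}
\begin{proof}
We have $\mu=b+M\,\E\eta$, and $N^{-1/2}|\E\eta(s)|\le Ce(s)$ by Lemma~\ref{lem:interp}. The last bound in \eqref{eq:grad} gives $\|Y_i(s)\|_p\le C\sint\|W_{i\cdot}(s,s')\|_p\,ds'$. Also
\[
\E Z=M(\cov\eta-\Delta)M^*+(M\Delta M^*-K),
\]
so that $[\E Z(s,r)]_p\le Cc(t)+\delta(t)$. It remains to bound the fluctuations of $Z$, using
\[
\nabla Z_{ij}(s,r)=\widehat\E\big[\theta\,\nabla^2G_i(s)[k_j]\big]+\nabla^2G_j(r)[Y_i(s)],
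\qquad k_j=\nabla G_j(r).
\]

For the first term we use \eqref{eq:hess} at the point where $\widehat\E$ evaluates. At that point put $P_{jl}=n_l(k_j,T)^2$. Its sums over $l$ are bounded by \eqref{eq:grad}. Its sums over $j$ are bounded as well, because \eqref{eq:grad} gives $\sum_j\langle k_j,k\rangle^2\le C|k|^2$ for all $k$, and $\sum_j|(k_j)_l|^2\le C$. By \eqref{eq:schur}, the first term has $\|\cdot\|_p$ norm, in the index $j$, at most $C\sint\|W_{i\cdot}(s,s')\|_p\,ds'$.

For the second term we use \eqref{eq:hess} and \eqref{eq:nqz}. The part containing $z$ is handled by \eqref{eq:schur} with $P_{jl}=W_{jl}(r,r')^2$. The part containing $q$ is handled by Minkowski's inequality in $L^{p/2}$. The squared $\|\cdot\|_p$ norm is thus at most
\[
C\|z_{i\cdot}(s,r)\|_p^2+C\sint\sum_lq_{il}(s)\,\|W_{\cdot l}(r,r')\|_p^2\,dr' .
\]

Let $a(r)=N^{-1}\sum_i\|Z_{i\cdot}(s,r)\|_p^2$. Poincar\'e's inequality and \eqref{eq:z} now give
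\[
a(r)\le C(\delta+\varrho+c)(t)^2+C\int_0^ra(r')\,dr',\qquad r\le t .
\]
We conclude by Gronwall's lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Lemmas~\ref{lem:response} and~\ref{lem:cov} give $\varrho+c\le C(\delta+e)$. We apply Lemma~\ref{lem:stein} at time $s\vee r$ and integrate. This yields $e(t)^2\le C\int_0^t(\delta^2+e^2)$, and hence
\begin{equation}\label{eq:final}
e(t)^2\le C\int_0^t\delta(s)^2ds,\qquad \varrho(t)+c(t)\le C\delta(t).
\end{equation}
Together with Lemma~\ref{lem:interp}, this is the claim.
\end{proof}

\subsection{Sparse and flat parts of a matrix}
Keeping only the large entries of a matrix can increase its operator norm. The next lemma avoids this loss by the polynomial truncation used in Kaplansky's density theorem.

\begin{lemma}\label{lem:split}
Let $U=U_\ell$, $\ell\ge1$, be square matrices of arbitrary sizes, and let $\varepsilon'>0$. Along a subsequence we can write $U=U^{\rm s}+U^{\rm f}+U^{\rm e}$, where the degree of $U^{\rm s}$ is bounded in $\ell$, and
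\[
\|U^{\rm s}\|\le\|U\|,\quad \|U^{\rm f}\|,\|U^{\rm e}\|\le2\|U\|,\quad
[U^{\rm f}]_4\le o(1)\|U\|,\quad \|U^{\rm e}\|_F\le\varepsilon'\|U\| .
\]
\end{lemma}
\begin{proof}
We may assume $\|U\|=1$. Let $\alpha_j(\ell)$ be the minimum of $\|U-S\|_F^2$ over matrices $S$ of degree at most $j$ with $\|S\|\le1$, and let $S_j$ be a minimiser. Along a subsequence $\alpha_j(\ell)\to\alpha_j$ for every $j$, and $\alpha_j$ decreases to a limit $\alpha$. Choose $n_\ell\to\infty$ so slowly that $\alpha_{n_\ell}(\ell)\to\alpha$, and put $j_\ell=\lfloor\log n_\ell\rfloor$. By monotonicity $\alpha_{j_\ell}(\ell)\to\alpha$. For a fixed $j$, define
\[
U^{\rm s}=S_j,\qquad U^{\rm f}=U-S_{j_\ell},\qquad U^{\rm e}=S_{j_\ell}-S_j .
\]
For large $\ell$, the matrix $(S_j+S_{j_\ell})/2$ has degree at most $n_\ell$. The parallelogram identity gives
\[
\|U^{\rm e}\|_F^2\le2\alpha_j(\ell)+2\alpha_{j_\ell}(\ell)-4\alpha_{n_\ell}(\ell)\longrightarrow2(\alpha_j-\alpha).
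\]
We choose $j$ so that the limit is less than $\varepsilon'^2$.

It remains to show that $U^{\rm f}$ is flat. Fix $\theta>0$, and let $V$ retain the entries of $U^{\rm f}$ larger than $\theta$ in absolute value. It has degree at most $4/\theta^2$ and absolute row and column sums at most $4/\theta$. Thus $S=S_{j_\ell}+V$ satisfies $\|S\|\le1+4/\theta$ and
\[
\|U-S\|_F^2=\alpha_{j_\ell}(\ell)-\|V\|_F^2 .
\]
Truncating the singular values of $S$ at $1$ is the Frobenius projection onto a convex set containing $U$. It therefore does not increase the distance to $U$.

Given $\theta'>0$, choose an odd polynomial $\sum_ka_ky^{2k+1}$ which, on $[0,1+4/\theta]$, is bounded by $1$ in absolute value and lies within $\theta'$ of $\min(y,1)$. The matrix $\sum_ka_k(SS^\top)^kS$ has norm at most $1$ and is within $\theta'$ of the truncation of $S$. Its degree is at most a fixed polynomial in $j_\ell$, hence at most $n_\ell$ for large $\ell$. Consequently
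\[
\alpha_{n_\ell}(\ell)^{1/2}\le\big(\alpha_{j_\ell}(\ell)-\|V\|_F^2\big)^{1/2}+\theta' .
\]
Letting $\ell\to\infty$ and then $\theta'\to0$, we find $\|V\|_F\to0$. Finally $[U^{\rm f}]_4^4\le4\theta^2+4\|V\|_F^2$, and $\theta$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
In this proof $C$ depends only on $T$ and $L$. The parameters $\tau$ and $\varepsilon'$ will depend only on $(\varepsilon,T,L)$.

We show that any sequence of networks satisfying (H), indexed by $\ell$, has a subsequence along which (i)--(iii) hold with a bounded degree. This is enough. Indeed, if no $d$ worked, we could take as $\ell$th network one for which $d=\ell$ fails.

\smallskip\noindent\textbf{Construction of the data.}
We build kernels $\Gamma$, $M$, $E$ that are constant on each $I_n\times I_{n'}$ and vanish unless $n'<n$. With $A=J^\tau-\Gamma$, they will satisfy
\begin{equation}\label{eq:split}
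\Gamma+M+E=U:=J^\tau+A\chi M,\qquad h=Am,\qquad K=M\Delta M^* .
\end{equation}
On $I_0$ the kernels, $h$ and $K$ vanish. Suppose that they are defined before time $n\tau$. Then the reference network, and with it $m$, $\chi$ and $\Delta$, is defined up to time $n\tau$.

The value of $U$ on $I_n\times I_{n'}$ involves only these known objects and the values of $\Gamma$ on $I_n\times I_a$ with $a>n'$. We therefore take $n'=n-1,\dots,0$ in turn. Each time we apply Lemma~\ref{lem:split} to this value, and define $\Gamma$, $M$, $E$ on $I_n\times I_{n'}$ to be $U^{\rm s}$, $U^{\rm f}$, $U^{\rm e}$. The last two formulas in \eqref{eq:split} then extend $h$ and the covariance function $K$ to $I_n$. The construction needs finitely many extractions, so the degree of $\Gamma$ is bounded along the final subsequence.

\smallskip\noindent\textbf{Bounds that do not depend on $\tau$ or on the degree.}
Let $\varpi(t)=e^{\beta\tau n}$ for $t\in I_n$, and
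\[
\tn S=\sup_t\int_0^t\frac{\varpi(s)}{\varpi(t)}\|S(t,s)\|\,ds .
\]
This norm is submultiplicative. We have $\tn{J^\tau}\le L$, and $\tn\II\le3/\beta$ if $\tau\le1/\beta$. By \eqref{eq:Psi} we can fix $\beta=\beta(L)$ so that, on any initial time interval, $\tn\Gamma\le2L$ implies $\tn\chi\le1/(12L)$.

Let $u_n$ be the above integral for $S=U$ and $t\in I_n$. Suppose that $u_a\le2L$ for all $a<n$. By Lemma~\ref{lem:split}, $\tn\Gamma\le2L$ and $\tn M\le4L$ before time $n\tau$. Hence
\[
u_n\le L+(L+u_n)\frac{4L}{12L},
\]
which gives $u_n\le2L$. It follows that, for all $t$,
\begin{equation}\label{eq:uniform}
\int_0^t\big(\|\Gamma\|+\|M\|+\|E\|\big)(t,s)\,ds\le C,\qquad \int_0^t\|E(t,s)\|_F\,ds\le C\varepsilon' ,
\end{equation}
and that $\sup_{s<t}[M(t,s)]_4\to0$ as $\ell\to\infty$. Moreover $\|K(t,t)\|\le C\sup_{s\le t}\|\Delta(s,s)\|$. By \eqref{eq:Deltabound} and Gronwall's lemma, $\|K(t,s)\|\le C$. Since $M-A-A\chi M=-E$, this proves (i), and also (iii) when $\varepsilon'$ is small and $\ell$ is large.

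\smallskip\noindent\textbf{Comparison with the network.}
Let $G$ solve $G=h+M\eta(G,\xi)$. Put $\tilde x=x(G,\xi)$ and $\eta=\eta(G,\xi)$. Proposition~\ref{prop:gauss} applies with $p=4$. Its constant depends on $\tau$ and on the degree but not on $\ell$, and $\delta(T)\to0$. Hence
\begin{equation}\label{eq:tilde}
\DD(\tilde x,x)\to0,\qquad \sup_tN^{-1/2}|\E\eta(t)|\to0 .
\end{equation}

By \eqref{eq:split},
\[
G-h=(A+A\chi M-E)\eta=A\big(\eta+\chi(G-h)\big)-E\eta=A(f(\tilde x)-m)-E\eta .
\]
So the total input in the equation of $\tilde x$ is
\[
G+\Gamma f(\tilde x)=J^\tau f(\tilde x)-E\eta .
\]

We have $\partial_k\eta=DM\partial_k\eta+\eta'[(0,k^\xi)]$. By \eqref{eq:uniform}, the bounds preceding \eqref{eq:Deltabound} and Gronwall's lemma, $|\partial_k\eta(t)|\le C|k|$. Thus the covariance matrix of $\eta(t)$ has norm at most $C$, whatever the degree. It follows that
\[
N^{-1}\E|E(t,s)(\eta(s)-\E\eta(s))|^2\le C\|E(t,s)\|_F^2 .
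\]
With \eqref{eq:uniform} and \eqref{eq:tilde}, this gives $N^{-1}\E|(E\eta)(t)|^2\le C\varepsilon'^2+o(1)$, uniformly in $t$.

On the other hand, (H) and Gronwall's lemma give $N^{-1}\E|f(X_t)|^2\le C$ and $N^{-1}\E|f(X_t)-f(X_s)|^2\le C|t-s|$. Therefore
\[
\int_0^TN^{-1}\E\big|((J-J^\tau)f(X))(t)\big|^2dt\le C\tau .
\]
Subtracting the equations of $X$ and $\tilde x$ and using Gronwall's lemma once more, we obtain
\[
\frac1N\sum_i\E\sup_t|X^i_t-\tilde x^i_t|^2\le C(\tau+\varepsilon'^2)+o(1).
\]
By \eqref{eq:coupling} and \eqref{eq:tilde}, (ii) holds for large $\ell$, provided that $\tau$ and $\varepsilon'$ were chosen small in terms of $(\varepsilon,T,L)$. \qed

\section{Diagonal memory: error bound and uniqueness}\label{sec:single}
When $\Gamma$ is diagonal, \eqref{eq:reference} is a separate equation for each neuron. To describe when this suffices, let $\Psi_0$ be the diagonal kernel with entries
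\[
\partial_xf_i(X^i_t,\zeta^i)\exp\int_s^t\partial_xg_i(r,X^i_r)\,dr .
\]
The random operator $\mathcal T=(\Id-J\Psi_0)^{-1}J$ is the response of the inputs to an additive perturbation of the activities. We measure the influences between distinct neurons by
\[
\iota=\sup_{s\le t}\,[\mathcal T(t,s)-\diag\mathcal T(t,s)]_p .
\]
This number is defined by the network alone.

\begin{theorem}\label{thm:single}
Assume {\rm(H)}, and let $p\in[2,\infty)$.
\begin{enumerate}
\item[(a)] Let $(\Gamma,h,K)$ be any data with $\Gamma$ diagonal and $\|\Gamma(t,s)\|,\|K(t,s)\|\le R$. Let $A=J-\Gamma$, let $M$ be given by \eqref{eq:M}, and put
\[
\delta=\sup_{s\le t}\,[M(t,s)]_p+\sup_{s,t}\,[(K-M\Delta M^*)(t,s)]_p+\sup_tN^{-1/2}|(h-Am)(t)| .
\]
Then, with $C=C(T,L,R,p)$, we have $\DD(X,x)\le C\delta$ and
\[
\sup_{s,t}\big\|\cov(f(X_t),f(X_s))-\big((\Id+\chi M)\Delta(\Id+\chi M)^*\big)(t,s)\big\|_F\le C\delta .
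\]
\item[(b)] If $\diag J=0$, the equations
\begin{equation}\label{eq:diag}
h=Am,\qquad K=M\Delta M^*,\qquad \diag M=0
\end{equation}
have exactly one continuous solution with $\Gamma$ diagonal. It satisfies the bounds in {\rm(a)} with $R=R(T,L)$. For this solution $C^{-1}\iota\le\delta\le C\iota$, with $C=C(T,L,p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The error bound.} We apply Proposition~\ref{prop:gauss} with $d=1$ to \eqref{eq:G}--\eqref{eq:M}. The covariance estimate follows from $f(X)=m+\chi b+(\Id+\chi M)\eta$.

\smallskip\noindent\textbf{Solving for the memory.} Since $\diag J=0$, the equation $\diag M=0$ reads
\begin{equation}\label{eq:Gamma}
\Gamma=\diag\big(A\chi A+A\chi A\chi A+\cdots\big),\qquad A=J-\Gamma .
\end{equation}
Let $w(r)=e^{\beta r}(1+\beta r)^{-2}$. Then $w\ge2/3$ and $w*w\le8w/\beta$. The norm $|S|_w=\sup_{s<t}\|S(t,s)\|/w(t-s)$ on kernels thus satisfies $|SS'|_w\le(8/\beta)|S|_w|S'|_w$.

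Fix $R'\ge2L^3+1$ and let $\beta$ be large. If $|\Gamma|_w\le R'$, then \eqref{eq:Psi} gives $|\chi|_w\le\frac32L+O(1/\beta)\le2L$. Conversely, let $|\chi|_w\le2L$. On the ball $|\Gamma|_w\le R'$, the right side of \eqref{eq:Gamma} equals $\diag(J\chi J)+O(1/\beta)$, and its Lipschitz constant in $\Gamma$ is $O(1/\beta)$. So \eqref{eq:Gamma} has a unique solution $\Gamma(\chi)$ in this ball. Its restriction to $[0,t]$ is a Lipschitz function of the restriction of $\chi$.

\smallskip\noindent\textbf{The fixed point.} As in \cite{FT}, we use a Picard iteration. Start from a continuous triple $(m,\chi,\Delta)$, where $\chi$ is diagonal with $|\chi|_w\le2L$ and $\Delta$ is a covariance function. Form $\Gamma=\Gamma(\chi)$, $h=Am$ and $K=M\Delta M^*$. Let $(m^+,\chi^+,\Delta^+)$ be the statistics of the resulting reference network.

We have $|\chi^+|_w\le2L$. By \eqref{eq:Deltabound} and \eqref{eq:reference}, the size $a(t)=\sup_{s\le t}(\|\Delta(s,s)\|+N^{-1}|m(s)|^2)$ satisfies $a^+(t)\le C_1(1+\int_0^ta)$, with $C_1$ independent of $N$. So the closed set of triples with $a(t)\le C_1e^{C_1t}$ is invariant.

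Take two triples in this set, and let $\mathrm{dist}(t)$ be their uniform distance up to time $t$. The corresponding data differ by at most $C_N\,\mathrm{dist}(t)$ up to time $t$. Here and in this paragraph, constants may depend on $N$. We differentiate $m^+$, $\chi^+$ and $\cov f(x)$ along the segment joining the two data. The variation $(\dot h,\dot K)$ changes an expectation $\E\varphi$ at the rate
\begin{equation}\label{eq:hK}
\sum_l\int_0^t\dot h_l(s)\,\E\partial_{l,s}\varphi\,ds
+\frac12\sum_{l,j}\int_0^t\!\!\int_0^t\dot K_{lj}(s,r)\,\E\partial_{l,s}\partial_{j,r}\varphi\,ds\,dr .
\end{equation}
The variation $\dot\Gamma$ acts as the additional input $\dot\Gamma f(x)$, and it also adds $\Psi\dot\Gamma\Psi$ to $\Psi$. All the expectations are bounded, and each term contains a time integral of the variation. Using $\Delta^+=\cov f(x)-\chi^+K(\chi^+)^*$, we get
\[
\mathrm{dist}^+(t)\le C_N\int_0^t\mathrm{dist}(s)\,ds .
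\]
An iterate of the map is therefore a contraction. With $R'=2L^3+1$ this gives existence and the bounds. Any two solutions of \eqref{eq:diag} are fixed points of the same map once $R'$ is large, so they coincide.

\smallskip\noindent\textbf{Comparison of $\delta$ and $\iota$.} We use the notation of Section~\ref{sec:proofgauss}. Along the network, $\Psi=(\Id-\Psi_0\Gamma)^{-1}\Psi_0$ and $W=(\Id-A\Psi)^{-1}A$.

Perturb the activities by $v$, so that the input becomes $J(f(X)+v)$. The field, which is the input minus $\Gamma f(X)$, changes by $\dot G=A\Psi\dot G+Av+\Gamma v$. The input changes by $(\Id+\Gamma\Psi)\dot G$. Since $(\Id-A\Psi)^{-1}=\Id+W\Psi$, we find
\[
\mathcal T=(\Id+\Gamma\Psi)\,W\,(\Id+\Psi\Gamma)+(\Id+\Gamma\Psi)\Gamma .
\]
The last term is diagonal. The two factors around $W$ are diagonal, and they and their inverses are bounded. So $\iota$ is comparable to $\sup[W-\diag W]_p$. By \eqref{eq:final}, $\iota\le C\varrho(T)\le C\delta$.

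Conversely, $\diag M=0$ implies $[\diag W]_p\le[W-M]_p$. Also $[M_0]_p=[J]_p\le\iota$. Then \eqref{eq:WM} gives
\[
\varrho(t,\ell)\le C\Big(\iota+e(t)+\int_0^\ell\varrho(t,\ell')\,d\ell'\Big),
\]
so that $\varrho(t)\le C(\iota+e(t))$. Using \eqref{eq:WM} again, $\delta(t)\le C(\iota+e(t))$. By \eqref{eq:final}, $\delta(t)^2\le C\iota^2+C\int_0^t\delta^2$, and Gronwall's lemma gives $\delta\le C\iota$.
\end{proof}

\section{Universality and the special case $f=1$}\label{sec:f1}
We now take identical neurons, with $f=f(x)$, $g=g(x)$ and $X_0^i=x_0(\zeta^i_1)$ satisfying the smoothness conditions in (H). We call such a choice of $(f,g,x_0,\lambda)$ a \emph{model}. The Picard argument based on \eqref{eq:hK}, in dimension one, shows that \eqref{eq:Q} has a unique solution $Q$. We write $m_Q(t)=\E_Qf(x_t)$ and $C_Q(t,s)=\E_Q[f(x_t)f(x_s)]$.

\begin{theorem}\label{thm:universal}
\leavevmode
\begin{enumerate}
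\item[(a)] Let $H=H_N$ be deterministic matrices with $\sup_N\|H\|<\infty$. Let $J_{ij}=\bar J/N+H_{ij}s_j$, where the $s_j$ are i.i.d.\ uniform signs independent of $(X_0,B)$. Laws are averaged over the signs. The following are equivalent as $N\to\infty$.
\begin{enumerate}
\item[(1)] $N^{-1}\sum_{ij}H_{ij}^4\to0$ and $N^{-1}\sum_i\big(\sum_jH_{ij}^2-\sigma^2\big)^2\to0$.
\item[(2)] For every model with $f$ bounded, $N^{-1}\sum_i\dd(X^i,Q)\to0$, and $N^{-1}\sum_i\varphi(X^i)\to\E_Q\varphi$ in probability for every test function $\varphi$.
\item[(3)] $N^{-1}\sum_i\dd(X^i,Q)\to0$ for the model $f=1$, $g=0$, $x_0=0$, $\lambda=1$.
\end{enumerate}
\item[(b)] Let $J$ be deterministic, assume {\rm(H)}, and suppose that $f$, $g$ and $x_0$ are odd. Let $x$ consist of $N$ independent copies of \eqref{eq:Q} with $\bar J=0$. Then, with $C=C(T,L,\sigma,p)$,
\[
\DD(X,x)\le\sum_{a\ge1,\ b\ge0}\frac{C^{a+b}}{a!\,b!}\big[J^a(J^\top)^b-\sigma^{2a}\mathbf 1_{a=b}\,\Id\big]_p .
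\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(1) implies (2).} We realise $s_j$ as the sign of $\zeta^j_2$. Given $\varepsilon>0$, choose a bounded odd function $\varsigma$, with bounded continuous derivatives of orders one to three, such that $\E\varsigma(\zeta_2^j)^2=1$ and $\E(\varsigma(\zeta_2^j)-s_j)^2\le\varepsilon^2$.

Let $\tilde X$ be the network with weights $H$, activities $\varsigma(\zeta^j_2)f(x)$ and drift $g(x)+\bar Jm_Q(t)$. We apply Theorem~\ref{thm:single}(a) to it, with $p=4$ and
\[
\Gamma=0,\qquad h=0,\qquad K(t,s)=C_Q(t,s)\,HH^\top .
\]
The reference network is independent of the variables $\zeta_2^j$. Hence $m=0$, $\chi=0$, $M=H$, and $\Delta$ is diagonal with $\Delta_{ii}(t,s)=\E[f(x^i_t)f(x^i_s)]$. By \eqref{eq:hK},
\[
\dd(x^i,Q)+|\Delta_{ii}(t,s)-C_Q(t,s)|\le C\,|(HH^\top)_{ii}-\sigma^2| .
\]
So (1) gives $\delta\to0$, and then $N^{-1}\sum_i\dd(\tilde X^i,Q)\to0$. By Poincar\'e's inequality, $N^{-1}\sum_i\varphi(\tilde X^i)$ has variance $O(1/N)$. It therefore converges to $\E_Q\varphi$ in $L^2$. In particular $N^{-1}\sum_if(\tilde X^i_t)\to m_Q(t)$ in $L^2$.

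The process $\tilde X$ solves the equation of $X$ up to the additional input
\[
\sum_jH_{ij}\big(\varsigma(\zeta^j_2)-s_j\big)f(\tilde X^j_t)+\bar J\Big(m_Q(t)-\frac1N\sum_jf(\tilde X^j_t)\Big).
\]
Its mean square, averaged over $i$, is at most $C\varepsilon^2+o(1)$, with $C$ independent of $\varepsilon$. Gronwall's lemma gives the same bound for $N^{-1}\sum_i\E\sup_t|X^i_t-\tilde X^i_t|^2$. We let $N\to\infty$ and then $\varepsilon\to0$.

\smallskip\noindent\textbf{(2) implies (3)} by specialisation.

\smallskip\noindent\textbf{(3) implies (1).} In this model $X^i_T=T(\bar J+\sum_jH_{ij}s_j)+B^i_T$. Its second and fourth cumulants are $T+T^2\sum_jH_{ij}^2$ and $-2T^4\sum_jH_{ij}^4$. Under $Q$ they are $T+T^2\sigma^2$ and $0$. The rows of $H$ have bounded norms, so these variables are uniformly sub-Gaussian. Closeness in $\dd$ thus forces closeness of the cumulants, uniformly in $i$ and $N$. As the cumulants are bounded, (1) follows.

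\smallskip\noindent\textbf{Part (b).} Take $\Gamma=0$, $h=0$ and $K=\sigma^2C_Q\,\Id$. The reference network is $x$, and $m=0$ by symmetry. The kernel $\chi$ and the covariance $\Delta=C_Q-\sigma^2\chi C_Q\chi^*$ are multiples of the identity matrix. Hence $M=\sum_{a\ge1}J^a\chi^{a-1}$. The series $\sum_{a\ge1}\sigma^{2a}\chi^{a-1}\Delta(\chi^{a-1})^*$ telescopes to $K$, so
\[
M\Delta M^*-K=\sum_{a,b\ge1}\big(J^a(J^\top)^b-\sigma^{2a}\mathbf 1_{a=b}\,\Id\big)\,\chi^{a-1}\Delta(\chi^{b-1})^* .
\]
The iterates satisfy $\|\chi^{a-1}(t,s)\|\le C^a/a!$. We conclude by Theorem~\ref{thm:single}(a).
\end{proof}

\begin{remark}
Condition (1) holds when $H/\sigma$ is block diagonal, with normalised Hadamard blocks whose size tends to infinity arbitrarily slowly. Thus $N$ random signs are enough to produce the equation of \cite{FT}, including for activity functions that are not odd.
\end{remark}

\begin{remark}
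Part (b) applies to an explicit translation invariant network. Let $N>3$ be prime and
\[
J_{ij}=\frac\sigma N\sum_{k=0}^{N-1}\cos\frac{2\pi(k^3+k(i-j))}N .
\]
The matrix $O=J/\sigma$ is a real circulant with eigenvalues $e^{2\pi\mathrm{i}k^3/N}$. It is therefore orthogonal, and $J^a(J^\top)^b=\sigma^{a+b}O^{a-b}$. By Weil's bound \cite{Wei}, a complete exponential sum of a cubic polynomial modulo $N$ has modulus at most $2\sqrt N$. So the entries of $O^n$ are at most $2N^{-1/2}$ for $0<|n|<N$. The terms with $|a-b|\ge N$ are negligible because of the factorials. For odd models we obtain $\DD(X,x)\le C_pN^{1/p-1/2}$ for every finite $p\ge2$.
\end{remark}

\end{document}
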